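# A short proof of the multivariate Jackson-type inequality for neural networks with a partition-based distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Rong and Xu introduced neural networks that read a point of the cube $[0,1]^d$ through a partition-based distance. Their main theorem states that, for a bounded sigmoidal activation function, $n$ neurons approximate every continuous $f$ with error at most $C\omega(f,n^{-1/d})$, where $C$ depends only on $d$ and the activation function. We give a short, self-contained proof. It combines the classical comparison between a sigmoid and the Heaviside function with one geometric inequality, has no case distinctions, and gives an explicit constant in every dimension.

**Keywords:** Neural networks; Jackson-type inequality; Partition-based distance; Sigmoidal function

## 1. Introduction

A feed-forward neural network with one hidden layer and activation function $\sigma$ computes a sum

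$$
c_0+\sum_{i=1}^{n-1}c_i\,\sigma(\mathbf a_i\cdot\mathbf x+b_i),\qquad \mathbf x\in\mathbf R^d. \tag{1.1}
$$

The function $\sigma:\mathbf R\to\mathbf R$ is called *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. For continuous sigmoidal $\sigma$, these sums are dense in the continuous functions on a cube [1]. A Jackson-type inequality makes such a statement quantitative, by bounding the error in terms of $n$ and the modulus of smoothness of the target.

For $d=1$, Chen [2] obtained an inequality of this kind for every bounded sigmoidal function. The idea behind it is that a steep sigmoid behaves like the Heaviside function, so that a network can imitate a step function. See the textbook [3] and the account in [4, Section 1].

To reach $d\geqslant2$, Lin, Rong and Xu [5] changed the network. They ordered the cells of a grid along a path and replaced the inner product in (1.1) by a distance measured along that path. Their Theorem 1 is a Jackson-type inequality for the resulting networks with bounded sigmoidal activation. Lin, Zeng and Zhang [6] later adapted the construction to Voronoi partitions and used it for regression.

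The original proof is the only proof of this theorem known to us. It locates the cell containing the input, sorts the neurons into four groups according to their position relative to that cell, and estimates each group. This sorting depends on the dimension, and as printed it needs an adjustment when $d\geqslant5$ (see Section 4).

We show that the sorting can be omitted. The network with Heaviside activation returns exactly one sample of the target. That sample may come from the wrong cell, but the triangle inequality shows that it is taken at most twice as far from the input as the centre of the right cell. Once this is known, the univariate comparison between a sigmoid and the Heaviside function applies without reference to cells or dimension. The telescoping network comes from [2,5], and the comparison is classical [2–4]. Our contribution is the observation just described, inequality (3.3) below, and the simplification it allows.

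Section 2 recalls the networks. Section 3 states and proves the theorem. Section 4 works out two examples, and Section 5 concludes.

## 2. Construction of neural networks

The definitions in this section come from [5]. Write $\mathbf I^d=[0,1]^d$, let $|\cdot|$ be the Euclidean norm, and let $\|\cdot\|$ be the supremum norm of a function over its domain. Given integers $d,n\geqslant1$, put

$$
m=\lfloor n^{1/d}\rfloor,\qquad M=m^d\leqslant n,\qquad h=\frac1m\leqslant 2n^{-1/d}. \tag{2.1}
$$

Cut $\mathbf I^d$ into closed cubes $J_1,\dots,J_M$ of side $h$. Number them so that their centres satisfy $\mathbf x_1=(h/2,\dots,h/2)$ and $|\mathbf x_i-\mathbf x_{i-1}|=h$ for $2\leqslant i\leqslant M$. Such a numbering exists by induction on $d$: traverse the $m$ layers of cubes in turn, using a $(d-1)$-dimensional numbering and its reverse alternately. Any such numbering will do.

The polygonal path through $\mathbf x_1,\dots,\mathbf x_i$ has length $t_i:=(i-1)h$. For $\mathbf x\in\mathbf I^d$, let $k=k(\mathbf x)$ be the least index with $\mathbf x\in J_k$. The *partition-based distance* from $\mathbf x_1$ to $\mathbf x$, written $\overline d(\mathbf x_1,\mathbf x)$ in [5], is

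$$
D(\mathbf x):=t_k+|\mathbf x-\mathbf x_k|. \tag{2.2}
$$

In particular, $D(\mathbf x_i)=t_i$. The class $\Phi_n^\sigma$ consists of the networks

$$
c_0+\sum_{i=1}^{n-1}c_i\,\sigma\bigl(a_i(D(\mathbf x)-D(\mathbf v_i))\bigr),\qquad a_i,c_i\in\mathbf R,\quad \mathbf v_i\in\mathbf I^d. \tag{2.3}
$$

As in the proof in [5], the base point is $\mathbf x_1$, and the partition into $m^d$ cubes goes with $\Phi^\sigma_{m^d}$. Formula (2.1) makes the rounding explicit for other values of $n$. Admitting further base points or partitions would only enlarge the class, so the theorem below would remain true.

## 3. Main results

For $f\in C(\mathbf I^d)$, the error of best approximation and the modulus of smoothness are

$$
E_n(f):=\inf_{g\in\Phi_n^\sigma}\|f-g\|,\qquad
\omega(f,t):=\sup_{\mathbf x,\mathbf y\in\mathbf I^d,\ |\mathbf x-\mathbf y|\leqslant t}|f(\mathbf x)-f(\mathbf y)|.
$$

Cutting a segment into equal pieces shows that $\omega(f,\lambda t)\leqslant\lceil\lambda\rceil\,\omega(f,t)$ for $\lambda>0$. Let $H$ be the Heaviside function, equal to $1$ on $[0,\infty)$ and to $0$ elsewhere. The following is Theorem 1 of [5], with an explicit constant.

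**Theorem 1.** *For every bounded sigmoidal function $\sigma$, all integers $d,n\geqslant1$ and every $f\in C(\mathbf I^d)$,*

$$
E_n(f)\leqslant\omega(f,\sqrt d\,h)+\|\sigma-H\|\,\omega(f,h)\leqslant C\,\omega\bigl(f,n^{-1/d}\bigr), \tag{3.1}
$$

*where $h=1/\lfloor n^{1/d}\rfloor$ and $C=\lceil2\sqrt d\,\rceil+2\|\sigma-H\|$.*

**Proof.** For $A>0$, the network

$$
N_A(\mathbf x):=f(\mathbf x_1)+\sum_{i=2}^{M}\bigl(f(\mathbf x_i)-f(\mathbf x_{i-1})\bigr)\,\sigma\bigl(A(D(\mathbf x)-t_i)\bigr) \tag{3.2}
$$

belongs to $\Phi_n^\sigma$. Fix $\mathbf x\in\mathbf I^d$, let $k=k(\mathbf x)$, and let $j\leqslant M$ be the largest index with $t_j\leqslant D(\mathbf x)$. Then $j\geqslant k$, and since a chord is no longer than the path,

$$
|\mathbf x_j-\mathbf x_k|\leqslant t_j-t_k\leqslant D(\mathbf x)-t_k=|\mathbf x-\mathbf x_k|. \tag{3.3}
$$

Hence $|\mathbf x-\mathbf x_j|\leqslant2|\mathbf x-\mathbf x_k|\leqslant\sqrt d\,h$, and so

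$$
|f(\mathbf x)-f(\mathbf x_j)|\leqslant\omega(f,\sqrt d\,h). \tag{3.4}
$$

With $H$ in place of $\sigma$, the right side of (3.2) telescopes to $f(\mathbf x_j)$. The numbers $D(\mathbf x)-t_i$ are spaced $h$ apart, so at most one of them lies in $(-h/2,h/2)$. Since $|f(\mathbf x_i)-f(\mathbf x_{i-1})|\leqslant\omega(f,h)$, it follows that

$$
|f(\mathbf x_j)-N_A(\mathbf x)|\leqslant\omega(f,h)\Bigl(\|\sigma-H\|+M\sup_{|s|\geqslant Ah/2}|\sigma(s)-H(s)|\Bigr). \tag{3.5}
$$

The bounds (3.4) and (3.5) do not depend on $\mathbf x$, and the supremum tends to $0$ as $A\to\infty$ because $\sigma$ is sigmoidal. Adding them gives the first inequality in (3.1). The second follows from $h\leqslant2n^{-1/d}$. $\square$

**Remark.** The proof is constructive. As soon as the supremum in (3.5) is at most $1/M$, the network (3.2) satisfies $\|f-N_A\|\leqslant(C+2)\,\omega(f,n^{-1/d})$.

The argument also covers the particular network in [5, (3.3)]. That network is (3.2) with $D(\mathbf x)+h$ in place of $D(\mathbf x)$, and with a slope $A$ such that $|\sigma(s)-H(s)|<1/M$ for $|s|\geqslant Ah$. Make the same replacement in the definition of $j$. The right side of (3.3) increases by $h$, and at most two of the numbers $D(\mathbf x)+h-t_i$ lie in $(-h,h)$. In every dimension, the error of that network is therefore at most

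$$
\omega\bigl(f,(\sqrt d+1)h\bigr)+\bigl(2\|\sigma-H\|+1\bigr)\,\omega(f,h).
$$

## 4. Examples

We give two examples that can be computed by hand. Neither is needed for the proof.

The first shows that the short argument gives the right order in both $n$ and $d$ for the class (2.3). Let $f(\mathbf x)=(x_{(1)}+\dots+x_{(d)})/\sqrt d$, where the $x_{(l)}$ are the coordinates of $\mathbf x$. Then $\omega(f,t)=t$ for $0\leqslant t\leqslant\sqrt d$. The opposite vertices $\mathbf 0$ and $(h,\dots,h)$ of $J_1$ have the same value of $D$. Every network (2.3) thus takes the same value at both, whereas the values of $f$ differ by $\sqrt d\,h$. Together with Theorem 1, this gives

$$
\tfrac12\sqrt d\,h\leqslant E_n(f)\leqslant\bigl(\sqrt d+\|\sigma-H\|\bigr)h.
$$

Since $h\geqslant n^{-1/d}$, no constant smaller than $\sqrt d/2$ can replace $C$ in the bound for $E_n(f)$.

The second example shows why it helps to work with $j$ rather than with the cell index $k$. The proof in [5] treats the ranges $i<k$, $i=k$, $i=k+1$ and $i\geqslant k+2$ separately, and in the last range it uses $D(\mathbf x)-t_i\leqslant-h$. Take $d\geqslant5$, $m\geqslant2$ and $\mathbf x=\mathbf 0$. Then $k=1$, but

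$$
D(\mathbf 0)-t_3=\Bigl(\tfrac12\sqrt d-2\Bigr)h>-h.
$$

In fact $j-k=\lfloor\sqrt d/2\rfloor$ here, so the neurons change from active to inactive about $\sqrt d/2$ places beyond the cell of the input. The argument of [5] can be repaired by letting the number of exceptional neurons grow with $d$. The proof above needs no such count, since (3.3) holds whatever the value of $j-k$.

## 5. Conclusion

For bounded sigmoidal activation functions, the Jackson-type inequality of Lin, Rong and Xu follows from two facts. Rounding the partition-based distance down to a threshold $t_j$ recovers the input to within the diameter of one cell. At any input, all but at most one of the steep sigmoids are close to the corresponding Heaviside functions. The first fact does not involve the activation function, the second does not involve the geometry of the cube, and they give the two terms of (3.1).
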